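# Rounding fractional flows in $O(m\log\frac{n^2}{m})$ without link-cut trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Payor showed that a fractional circulation in a graph with integral capacities, $m$ edges and $n$ non-isolated nodes can be made integral in $O(m\log\frac{n^2}{m})$ time without increasing its cost. Their algorithm maintains a two-level structure of size-limited link-cut trees. We give a short, self-contained proof that uses only arrays and lists. As in their work, arithmetic operations take unit time.

Our algorithm cancels cycles of four edges until $O(n^{3/2})$ fractional edges remain, and then finishes by divide and conquer. It is deterministic and takes $O(m+\min\{m,n^{3/2}\}\log n)$ time, which implies their bound at every density. For each fixed $\varepsilon>0$, a variant takes $O(m)$ time when $m\ge n^{1+\varepsilon}$.

## 1 Introduction

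Flow algorithms based on continuous optimization, such as those of [Lee et al., 2013] and [Madry, 2013], compute fractional flows that must then be made integral. A standard method is to push flow around a cycle of fractional edges, in the cheaper direction, until one of its edges becomes integral. At most $m$ such cancellations are needed. The difficulty is to find and perform them quickly.

The link-cut trees of [Sleator and Tarjan, 1981] do this in $O(m\log n)$ time, by an algorithm that [Kang and Payor, 2015] attribute to Peng. Kang and Payor also give an $O(n^2)$ algorithm, which cancels all cycles through a new node in one traversal with deferred updates. To reach $O(m\log\frac{n^2}{m})$, they run that traversal on a tree of clusters. Each cluster is a link-cut tree of limited size, and clusters are split and lazily merged as edges change. We know of no other proof of this bound. The scaling algorithm of [Cohen, 1995] avoids link-cut trees, but it makes a pass over the graph for each bit of precision.

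We show that the sparse and dense cases can be handled by two separate, elementary routines.

- For sparse graphs, we split the edges outside a spanning forest into two halves and handle the halves recursively. Each call first shrinks its forest to the part it needs. This takes $O(m\log m)$ time.
- For dense graphs, we cancel cycles of four edges, found with two lookup tables. In linear time this leaves $O(n^{3/2})$ fractional edges.

Running the second routine and then the first gives $O(m+\min\{m,n^{3/2}\}\log n)$. This is always $O(m\log\frac{n^2}{m})$, and it is sometimes smaller. At $m=n^{7/4}$, for example, it saves a factor of $\log n$. The proof needs no link-cut trees, clusters or node-by-node traversal, and it relies on no cited result.

Several ingredients have earlier sources. The framework of section 2 is that of Peng and of Kang and Payor, and we prove what we need from it. Halving a list of operations while shrinking the graph is the technique of [Eppstein, 1994] for offline minimum spanning trees. Finding a four-cycle from two paths with the same ends is the pigeonhole argument of [Kővári et al., 1954]. The short cycle decompositions of [Chu et al., 2018] and [Liu et al., 2019] also find cycles by moving edges into small node sets. In the distributed setting, [de Vos et al., 2026] round along edge-disjoint cycles of a compressed graph.

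Section 2 reduces rounding to cycle cancelling. Sections 3 and 4 give the two routines. Section 5 combines them, and then treats longer cycles, source-sink flows and randomized rounding.

## 2 Background

### 2.1 Circulations and roundings

Let $G$ be an undirected graph with $n$ nodes, none isolated, and $m$ edges, so that $n\le 2m$. Loops and parallel edges are allowed. Each edge consists of two opposite *arcs* $e$ and $\bar e$. An arc has an integer capacity $c(e)$ and a real cost, with $cost(\bar e)=-cost(e)$.

A *circulation* is a real function $f$ on the arcs such that:

- $f(\bar e)=-f(e)$ and $f(e)\le c(e)$ for every arc $e$;
- at every node, the values of $f$ on the entering arcs sum to zero.

Its cost is $\frac12\sum_e cost(e)f(e)$. A directed edge with flow bounds $l$ and $u$ is represented by $c(e)=u$ and $c(\bar e)=-l$.

A *rounding* of $f$ is a circulation $f'$ that costs no more than $f$ and has $f'(e)\in\{\lfloor f(e)\rfloor,\lceil f(e)\rceil\}$ on every arc.

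Array accesses and arithmetic operations take unit time. After taking the ceiling of each input flow value, we only add, subtract and compare flows and costs. We write $\log x$ for $\max\{1,\log_2x\}$.

### 2.2 Cancelling cycles

The following definitions apply to any graph in which each arc $e$ has a cost and an *availability* $a(e)\ge0$.

- *Pushing* an amount $x$, possibly negative, along $e$ subtracts $x$ from $a(e)$ and adds $x$ to $a(\bar e)$.
- An edge is *live* if both of its arcs have positive availability. Otherwise it is *dead*.
- For a walk $P$, we write $\bar P$ for its reverse, $cost(P)$ for the sum of the costs of its arcs, and $a(P)$ for the minimum of their availabilities. The walk is *live* if all of its edges are live, or equivalently if $a(P)>0$ and $a(\bar P)>0$.
- A *cycle* is a nonempty closed walk that repeats no edge. It may repeat nodes.

To *cancel* a live cycle, choose a direction $C$ of it with $cost(C)\le0$ and push $a(C)$ along each arc of $C$. Availabilities stay nonnegative, and at least one edge dies. Dead edges are never touched again.

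To *clear* a graph is to compute the availabilities produced by some sequence of cancellations that leaves no live cycle. The live edges then form a forest.

**Theorem 1.** *Let $f$ be a circulation in $G$, and start with $a(e)=\lceil f(e)\rceil-f(e)$. Once $G$ has been cleared, $f'(e)=\lceil f(e)\rceil-a(e)$ is a rounding of $f$.*

*Proof.* Follow $f'$ through the cancellations. Initially $f'=f$. Pushing $x$ along $e$ raises $f'(e)$ by $x$ and lowers $f'(\bar e)$ by $x$. Cancelling $C$ therefore preserves antisymmetry and the net flow at every node, and it changes the cost by $a(C)\,cost(C)\le0$.

Since $a(e)\ge0$ and $a(\bar e)=f'(e)-\lfloor f(e)\rfloor\ge0$, we have
$$\lfloor f(e)\rfloor\le f'(e)\le\lceil f(e)\rceil\le c(e).$$
An edge is live exactly when the first two inequalities are strict, that is, when its flow is not an integer. If any live edge remained at the end, the forest of live edges would have a leaf. The net flow into that leaf would not be an integer, although it must be zero. So $f'$ is integral. $\square$

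## 3 Rounding in $O(m\log m)$

We clear a graph of the form $F+S$, where $F$ is a forest, $S$ is a nonempty set of additional edges between nodes of $F$, and all edges are live. The forest may have isolated nodes.

### 3.1 Compressing a forest

Call the endpoints of the edges of $S$ *terminals*. We *compress* $F$ in two steps.

1. While some non-terminal has degree at most one, remove it together with its edge, if it has one.
2. In the remaining forest, *keep* the terminals and the nodes of degree at least three. All other nodes have degree two, so the edges split into paths whose ends are kept and whose inner nodes are not. Replace each such path $P$ by one edge. Its arcs $e_P$ and $\bar e_P$ receive the costs and availabilities of $P$ and $\bar P$.

The result is a forest $F^*$ of live edges on the kept nodes.

After working on $F^*+S$, we *expand* it by returning to $F$ and pushing along each path $P$ the net amount that was pushed along $e_P$. This amount is the initial value of $a(e_P)$ minus its final value. The edges of $S$ retain their new availabilities, and the edges removed in step 1 are unchanged.

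If $F$ has $N$ nodes, compressing and expanding take $O(N+|S|)$ time. This includes renumbering the kept nodes consecutively, so that later work on $F^*$ does not depend on $N$.

**Theorem 2.** *The forest $F^*$ has at most $4|S|$ nodes. Clearing $F^*+S$ and then expanding clears $F+S$.*

*Proof.* There are at most $2|S|$ terminals, and they include all leaves of $F^*$. Every other node of $F^*$ has degree at least three, and a forest has no more such nodes than leaves. This proves the first claim.

No edge of $S$ touches a non-terminal. Hence an edge removed in step 1 lies on no cycle of $F+S$, and a cycle that uses part of a path $P$ traverses all of it. Substituting $P$ for $e_P$ is therefore a cost-preserving bijection from the cycles of $F^*+S$ to those of $F+S$.

Imagine that whenever a cycle of $F^*+S$ is cancelled, we push the same amount around the corresponding cycle of $F+S$. Pushing $x$ along all of $P$ lowers $a(P)$ by $x$ and raises $a(\bar P)$ by $x$. So the equalities
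$$a(e_P)=a(P),\qquad a(\bar e_P)=a(\bar P)$$
hold throughout, and corresponding cycles always have the same availability in each direction. In particular, one is live exactly when the other is. Each imagined push is thus a cancellation in $F+S$, and no live cycle remains at the end. Expanding produces exactly this final state. $\square$

### 3.2 Algorithm

The procedure $Clear(F,S)$ is as follows.

1. Compress $F$ to $F^*$.
2. If $|S|=1$, cancel the cycle of $F^*+S$, if there is one. Otherwise:
   - Split $S$ into sets $S_1$ and $S_2$ whose sizes differ by at most one.
   - Call $Clear(F^*,S_1)$.
   - Let $F'$ consist of the nodes of $F^*$ and the edges of $F^*+S_1$ that are still live.
   - Call $Clear(F',S_2)$.
3. Expand.

**Theorem 3.** *Given a list of its $\ell$ live edges, a graph on $n$ nodes can be cleared in $O(n+\ell\log\ell)$ time.*

*Proof.* Find a spanning forest $F$ of the live edges by graph search, and let $S$ be the other live edges. If $S$ is empty, we are done. Otherwise call $Clear(F,S)$.

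We prove correctness by induction on $|S|$. By theorem 2, it suffices to show that step 2 clears $F^*+S$. If $|S|=1$, this graph has at most one cycle, and cancelling it kills one of its edges. If $|S|>1$, the first recursive call makes $F'$ a forest and does not touch $S_2$, so the second call has a valid input. That call leaves no live cycle in $F'+S_2$, which contains all the live edges of $F^*+S$.

Apart from its recursive calls, the top call takes $O(n+\ell)$ time. In any other call, the set $S$ is at least a third as large as the parent's set. By theorem 2, the input forest then has at most $12|S|$ nodes, so the call itself takes $O(|S|)$ time. The sets $S$ at any one depth are disjoint, and there are $O(\log\ell)$ depths. $\square$

## 4 Rounding in $O(m+n^{3/2}\log n)$

A cycle of four edges can be cancelled directly in constant time. We now find such cycles until few live edges remain, after which theorem 3 applies cheaply.

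### 4.1 Algorithm

Let $k=\lceil\sqrt n\rceil$, and divide the nodes arbitrarily into at most $k$ groups of at most $k$ nodes each. We use two tables, both initially empty.

- For a node $v$ and a group $i$, the cell $A[v,i]$ can hold one arc from $v$ into group $i$.
- For nodes $w,w'$ in the same group, the cell $B[w,w']$ can hold one two-edge walk from $w$ to $w'$.

Each table is an $n\times k$ array, since $w'$ can be indexed by its position in its group. Two arcs that compete for a cell of $A$ form a walk that belongs in $B$. Two walks that compete for a cell of $B$ form a cycle.

The procedure $Thin$ puts one arc of each live edge on a stack, and repeats the following until the stack is empty.

1. Pop an arc $e$, say from $v$ to $w$, and let $i$ be the group of $w$. If $A[v,i]$ is empty, store $e$ there and end this iteration.
2. Otherwise take out the arc $e'$ held in $A[v,i]$, say from $v$ to $w'$. Let $P$ be the walk $\bar e\,e'$ from $w$ to $w'$. If $B[w,w']$ is empty, store $P$ there and end this iteration.
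3. Otherwise take out the walk $Q$ held in $B[w,w']$, and cancel the cycle $P\bar Q$. For each of its edges that is still live, put one arc back on the stack.

**Theorem 4.** *$Thin$ performs a sequence of cancellations in $O(m+n^{3/2})$ time and leaves at most $3nk=O(n^{3/2})$ live edges.*

*Proof.* Between iterations, every live edge is held exactly once, either on the stack or in a cell, and no dead edge is held. This is true initially. It ensures that the four edges in step 3 are distinct and live, so that $P\bar Q$ is a live cycle. The cancellation affects only these four edges, so every iteration preserves the property.

Each execution of step 3 kills an edge and returns at most three arcs to the stack. There are therefore at most $m+3m$ iterations, each taking constant time. Initializing the tables takes $O(nk)$ time. At the end all live edges are in the tables, with at most $nk$ in $A$ and at most $2nk$ in $B$. $\square$

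### 4.2 Example

Let $w$ and $w'$ lie in group $i$, and suppose that the first arcs popped are $uw'$, $uw$, $vw'$ and $vw$. The first is stored in $A[u,i]$. The second takes it out, and the walk $w,u,w'$ is stored in $B[w,w']$. The third is stored in $A[v,i]$. The fourth takes it out and closes the cycle $w,v,w',u,w$.

Suppose that this direction has negative cost and that its arcs carry flows $0.6,\ 0.8,\ 0.3,\ 0.5$. Its availability is $0.2$, so the flows become $0.8,\ 1,\ 0.5,\ 0.7$. The edge $vw'$ dies, and the other three return to the stack.

## 5 Rounding in $O(m\log\frac{n^2}{m})$

### 5.1 Algorithm

Set the availabilities as in theorem 1. If $m>n^{3/2}$, run $Thin$. Then clear the remaining live edges by theorem 3, and output $f'$.

**Theorem 5.** *In a graph with integral capacities, $m$ edges and $n$ nodes, none isolated, a rounding of any given circulation can be computed deterministically in time*
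$$O\big(m+\min\{m,n^{3/2}\}\log n\big).$$
*In particular, it can be computed in $O(m\log\frac{n^2}{m})$ time.*

*Proof.* The algorithm clears $G$, so its output is a rounding by theorem 1. If $Thin$ is run, it takes $O(m)$ time by theorem 4. Whether or not it is run, theorem 3 is applied to $\ell=O(\min\{m,n^{3/2}\})$ edges. Since $\log\ell=O(\log n)$ and $n\le2m$, the first bound follows.

If $m\le n^{7/4}$, then $\log n\le4\log\frac{n^2}{m}$. If $m>n^{7/4}$, then $n^{3/2}\log n=O(m)$. In both cases the first bound is $O(m\log\frac{n^2}{m})$. $\square$

This completes the proof of the theorem of Kang and Payor. The rest of the section gives extensions.

### 5.2 Longer cycles

With more tables, $Thin$ leaves fewer edges. The digit-by-digit pairing below resembles the elimination procedure of [Blum et al., 2003].

**Theorem 6.** *Fix an integer $L\ge2$. Under the assumptions of theorem 5, a rounding can be computed in $O(m+\min\{m,n^{1+1/L}\}\log n)$ time, with a constant depending on $L$. Hence, for each fixed $\varepsilon>0$, it can be computed in $O(m)$ time when $m\ge n^{1+\varepsilon}$.*

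*Proof.* Let $k=\lceil n^{1/L}\rceil$, and name the nodes by distinct strings of $L$ digits in base $k$. A *level-$j$ walk* is a walk of $2^j$ distinct live edges whose ends agree in their first $j$ digits. For $0\le j<L$, keep an $n\times k$ table $T_j$. Use the stack as in $Thin$, inserting each popped arc as a level-$0$ walk.

To insert a level-$j$ walk $P$ from $v$ to $w$ with $j<L$, let $d$ be digit $j+1$ of $w$. If $T_j[v,d]$ is empty, store $P$ there. Otherwise take out the walk $Q$ held there, say from $v$ to $w'$. Both $w$ and $w'$ begin with the first $j$ digits of $v$, followed by $d$. As before, each live edge is held exactly once, so $P$ and $Q$ share no edge. Thus $\bar PQ$ is a level-$(j+1)$ walk, and we insert it in turn. A level-$L$ walk is a live cycle. We cancel it and return its surviving edges to the stack.

Each cancellation returns at most $2^L-1$ edges, so there are at most $2^Lm$ pops. Each takes constant time for fixed $L$. At the end, the tables hold fewer than $2^Lnk=O(n^{1+1/L})$ edges. We run this procedure when $m>n^{1+1/L}$, in which case it takes $O(m)$ time including initialization, and we finish by theorem 3. For the last claim, choose $L>1/\varepsilon$. $\square$

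### 5.3 Flows and randomized rounding

Two variants considered by [Kang and Payor, 2015] carry over with the same running times.

*Source-sink flows.* Given an $s$-$t$ flow of value $\phi$, add a return edge from $t$ to $s$ with flow $\phi$ and bounds $\lfloor\phi\rfloor$ and $\lceil\phi\rceil$. Give it cost $-M$, where $M$ exceeds the sum of the absolute values of all other costs. Every cancellation that uses this edge increases its flow, so the rounded flow has value $\lceil\phi\rceil$. If $\phi$ is an integer, the return edge is never used, and the cost on the original edges does not increase.

*Randomized rounding.* Suppose that a biased coin can be tossed in unit time. When cancelling a cycle, ignore costs and choose the direction $C$ with probability $a(\bar C)/(a(C)+a(\bar C))$. Conditioned on the past, the expected change in every flow value is zero. Corresponding cycles in theorem 2 have equal availabilities, so the whole run amounts to at most $m$ such cancellations in $G$. The output is therefore a circulation with $f'(e)\in\{\lfloor f(e)\rfloor,\lceil f(e)\rceil\}$ and $\mathbb E[f'(e)]=f(e)$ on every arc. In this variant the cost is preserved only in expectation.
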